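# Thrust–Coast–Thrust Transfers in the Edelbaum–J₂ Model Using a Mean Precession Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

The fixed-duration, minimum-fuel transfer between circular orbits is considered in Edelbaum's averaged model, with bounded acceleration and $J_2$ nodal precession. Cerf deduced from the maximum principle that, in the regular case, a solution can be sought with three sequences: full thrust, coast, full thrust. This result is proved here from the intermediate value theorem, without costates. The proof shows more: every feasible transfer can be replaced by one with these three sequences, some possibly empty, having the same endpoints, duration and cost.

## 1. Introduction

A low-thrust vehicle with months at its disposal can let the Earth's oblateness move its orbital plane. The usual strategy for debris removal is to reach a drift orbit, wait there with the engine off, and then proceed to the target [1]. One may ask whether fuel could be saved by using several drift orbits, or by throttling the engine.

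The standard setting for this question is the averaged model of Edelbaum [2], which Kechichian [3] recast as an optimal control problem. Several works combine low thrust with the precession of the Right Ascension of the Ascending Node (RAAN).

- In [4] Cerf adds the $J_2$ precession to Edelbaum's model and poses the minimum-fuel problem. His main result (Property 6 of [4]) is that a solution can be sought with the structure $f_{\max}-0-f_{\max}$ in the regular case, meaning that the switching function vanishes identically on no interval.
- In [5] the precession is combined with yaw switch steering.
- In [6] and [7] analytical and approximately optimal transfers are derived under the $J_2$ perturbation.

The proof in [4] is the simplest earlier one known to us. It starts from the Pontryagin Maximum Principle (PMP), obtains that the Hamiltonian and the RAAN costate are constant, and separates cases according to whether that costate vanishes. When it does not, all the coast arcs are shown to have the same precession rate, and they are then brought together by permuting arcs. Singular arcs require a separate analysis, which leaves open whether singular or mixed solutions can be cheaper.

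The observation of this paper is that the coast rates need not be equal. Their time-weighted mean is attained somewhere along the transfer, and the whole waiting time can be spent there. This removes the need for the extremal analysis.

Two ingredients are borrowed. Moving arcs by means of the invariance in time and in RAAN comes from [4]. Using the accumulated velocity impulse as independent variable, as in §2.4, is classical in orbit transfer theory [8].

## 2. Problem Formulation and Analysis

After the model is recalled, the structure is proved for on–off controls with finitely many arcs (§2.3), which is the situation of the permutation argument in [4]. The same proof, with an integral in place of a sum, then covers all measurable controls (§2.4).

### 2.1 Dynamics

A circular orbit is described by its velocity $V>0$, its inclination $I$ and its RAAN $\Omega$. The controls are the acceleration level $f\in[0,f_{\max}]$ and the out-of-plane thrust angle $\beta$. The averaged equations of [4] are

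$$
\dot V=-f\cos\beta,\qquad \dot I=\frac{2f}{\pi V}\sin\beta,\qquad \dot\Omega=-kV^7\cos I, \tag{1}
$$

where $k>0$ is a constant proportional to $J_2$. With $x=(V,I)$ and the throttle $u=f/f_{\max}\in[0,1]$, they take the form

$$
\dot x=u\,g(x,\beta),\qquad \dot\Omega=\omega(x), \tag{2}
$$

where

$$
g(x,\beta)=f_{\max}\Big(-\cos\beta,\ \frac{2\sin\beta}{\pi V}\Big),\qquad \omega(x)=-kV^7\cos I .
$$

The right-hand sides contain neither $t$ nor $\Omega$, the point $x$ is at rest when $u=0$, and $\omega$ is continuous.

### 2.2 Optimal Control Problem

The initial date is taken as $0$ and the final date $T>0$ is fixed. A *transfer* is a measurable control $(u,\beta)$ on $[0,T]$, together with an absolutely continuous solution of Eq. (2), with $V>0$, that joins the prescribed states $(x_0,\Omega_0)$ and $(x_f,\Omega_f)$. The Optimal Control Problem (OCP) is to minimize the velocity impulse $J=\int_0^T f\,dt$ over all transfers.

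The *burn time* and the *idle time* of a transfer are

$$
B=\int_0^T u\,dt,\qquad D=\int_0^T(1-u)\,dt, \tag{3}
$$

so that $J=f_{\max}B$ and $B+D=T$.

A transfer *has three sequences* if there are dates $0\le t_1\le t_2\le T$ such that $u=0$ between $t_1$ and $t_2$ and $u=1$ elsewhere. Empty sequences are allowed, so the single-arc solutions of [4] are included.

### 2.3 Regular Solution with Finitely Many Arcs

Consider a transfer made of full-thrust arcs and of $n\ge1$ coast arcs; if there is no coast, there is nothing to prove. The $j$-th coast lasts $d_j>0$ and takes place at the point $x_j$, so that $D=\sum_j d_j$.

Delete the coasts and join the thrust arcs in their original order. Since $x$ does not move during a coast, this gives a continuous full-thrust trajectory $y(s)$, $0\le s\le B$, from $x_0$ to $x_f$, which passes through every $x_j$. The RAAN change of the given transfer is

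$$
\Omega_f-\Omega_0=\int_0^B\omega(y(s))\,ds+\sum_{j=1}^n d_j\,\omega(x_j). \tag{4}
$$

The mean rate $\frac1D\sum_j d_j\,\omega(x_j)$ lies between the smallest and the largest of the $\omega(x_j)$. By the intermediate value theorem, it equals $\omega(y(t_1))$ for some $t_1\in[0,B]$. Hence

$$
\Omega_f-\Omega_0=\int_0^B\omega(y(s))\,ds+D\,\omega(y(t_1)). \tag{5}
$$

Now follow $y$ until $t_1$, coast for the duration $D$, and follow the rest of $y$:

$$
\tilde x(t)=
\begin{cases}
y(t), & 0\le t\le t_1,\\
y(t_1), & t_1\le t\le t_1+D,\\
y(t-D), & t_1+D\le t\le T.
\end{cases} \tag{6}
$$

This trajectory reaches $x_f$ at the date $T$, its RAAN change is the right-hand side of Eq. (5), and its cost is $f_{\max}B$. It is therefore a three-sequence transfer with the same cost as the given one. ∎

### 2.4 General Solution

Consider now an arbitrary transfer, which may have intermediate thrust levels or infinitely many switchings. After a change on a null set, $u$ and $\beta$ are Borel functions.

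**Removing the idle time.** The deletion of the coasts becomes a change of clock. Define

$$
\tau(t)=\int_0^t u(r)\,dr,\qquad \theta(s)=\min\{t\in[0,T]:\tau(t)=s\}\quad(0\le s\le B). \tag{7}
$$

The function $\theta$ is increasing, hence Borel, and $\tau(\theta(s))=s$. If $\theta(\tau(t))\ne t$, then $\tau$ is constant on an interval ending at $t$, so $\dot\tau(t)=0$ whenever this derivative exists. Thus, for almost every $t$, either $\theta(\tau(t))=t$ or $u(t)=0$.

The substitution rule [9, Chapter 7] states that $\int_{\tau(0)}^{\tau(t)}\varphi\,ds=\int_0^t(\varphi\circ\tau)\,\dot\tau\,dr$ for $\tau$ nondecreasing and absolutely continuous and $\varphi$ bounded and Borel. Taking $\varphi=h\circ\theta$ gives, for every bounded Borel function $h$ on $[0,T]$,

$$
\int_0^{\tau(t)}h(\theta(s))\,ds=\int_0^t h(r)\,u(r)\,dr. \tag{8}
$$

Set $y=x\circ\theta$ and $b=\beta\circ\theta$. The function $h=g(x,\beta)$ is bounded, because $V$ is continuous and positive on $[0,T]$. For this $h$, Eqs. (2) and (8) give

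$$
x(t)=x_0+\int_0^{\tau(t)}g(y,b)\,ds. \tag{9}
$$

At $t=\theta(s)$ this reads $y(s)=x_0+\int_0^s g(y,b)$. So $y$ is a continuous full-thrust trajectory with steering law $b$. Eq. (9) then says that $x=y\circ\tau$, and in particular $y(B)=x_f$.

**Inserting one coast.** Split $\dot\Omega$ as $u\,\omega(x)+(1-u)\,\omega(x)$ and apply Eq. (8) to the first term:

$$
\Omega_f-\Omega_0=\int_0^B\omega(y(s))\,ds+\int_0^T(1-u(t))\,\omega\big(y(\tau(t))\big)\,dt. \tag{10}
$$

The weight $1-u$ is nonnegative and has integral $D$. The last term therefore lies between $D\min(\omega\circ y)$ and $D\max(\omega\circ y)$. By the intermediate value theorem, it equals $D\,\omega(y(t_1))$ for some $t_1\in[0,B]$. This is Eq. (5), so Eq. (6) again defines a transfer of cost $f_{\max}B$. The cases $B=0$ and $D=0$ are included.

Finally, $\tau$ maps $[0,T]$ onto $[0,B]$, so $x$, $y$ and $\tilde x$ have the same image. ∎

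The following result has been proved.

**Property 1: Reduction to three sequences**

*For every transfer in the sense of §2.2, there is a transfer with the structure $f_{\max}-0-f_{\max}$ (empty sequences allowed) that has the same endpoint states, the same duration and the same cost, and that visits the same points $(V,I)$.*

### 2.5 Solution Recap

By Property 1, three-sequence transfers achieve exactly the same set of costs as arbitrary transfers. This gives the structure theorem.

**Property 2: Structure of a solution**

*Restricting the OCP to three-sequence transfers does not change its infimum. If the OCP has a solution, whether regular, singular or mixed, then it has a three-sequence solution. Any transfer that is optimal among three-sequence transfers solves the OCP.*

Property 6 of [4] is the regular case of this statement. Like that property, it does not assert that a minimizer exists or that every minimizer has three sequences.

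The final RAAN is preserved as a real number, so both properties also hold when it is prescribed modulo $2\pi$. The visited points $(V,I)$ are preserved as well, so both hold under any time-independent constraint on $(V,I)$, such as a minimum altitude.

Table 1 compares the two proofs.

| | Proof in [4] | Present proof |
|---|---|---|
| Applies to | Regular extremals | All transfers |
| Main tool | PMP and its conserved quantities | Intermediate value theorem |
| Case analysis | On the RAAN costate and the Hamiltonian | None |
| Coast rates | Proved to be equal | Replaced by their mean |
| Singular and mixed solutions | Optimality left open | Matched in cost by three sequences |

Table 1: Comparison of the proofs

## 3. Solution Method

The proof is constructive. A transfer with $D>0$ is converted in three steps.

- Compute the drift rate $\omega_d=\frac1D\int_0^T(1-u)\,\omega(x)\,dt$.
- Find a date $t^*$ at which $\omega(x(t^*))=\omega_d$. The drift orbit is $x(t^*)$.
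- Set $t_1=\tau(t^*)$ and $t_2=t_1+D$. Apply full thrust with the angle $b(t)$ before $t_1$ and the angle $b(t-D)$ after $t_2$.

This procedure preserves the cost and does not optimize the steering law. For that task, the shooting method of [4] can be used. Property 2 shows that the three-sequence form assumed by that method entails no loss of optimality.

## 4. Application Case

The construction is applied to an optimal transfer that lies outside the regular case.

### 4.1 Example Data

The values $V_0=7450.0$ m/s, $V_f=7398.6$ m/s, $T=100$ days and $f_{\max}=3.5\times10^{-3}$ m/s² are taken from [4]. Both inclinations are set here to 98 deg.

The given transfer uses $\beta=0$ and the constant level $f=(V_0-V_f)/T$, and $\Omega_f\in\mathbb R$ is defined as the RAAN that it reaches. Its cost is $V_0-V_f=51.4$ m/s, which is optimal because $|\dot V|\le f$ for every control. Since $0<f<f_{\max}$ throughout, this solution is singular.

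### 4.2 Three-Sequence Solution

The throttle is constant and $V$ is affine in time. The drift velocity is therefore given by

$$
V_d^7=\frac1T\int_0^T V^7\,dt=\frac{V_0^8-V_f^8}{8\,(V_0-V_f)}, \tag{11}
$$

and $t_1=(V_0-V_d)/f_{\max}$. Table 2 lists the resulting sequences.

| | Date (day) | Velocity (m/s) | Impulse (m/s) |
|---|---|---|---|
| Departure | 0 | 7450.00 | 0 |
| $t_1$ | 0.0847 | 7424.39 | 25.61 |
| $t_2$ | 99.9147 | 7424.39 | 25.61 |
| Arrival | 100 | 7398.60 | 51.40 |

Table 2: Three-sequence transfer equivalent to the singular solution

None of the three sequences can be dropped in this example. Any transfer of cost $V_0-V_f$ has $\cos\beta=1$ almost everywhere that $f>0$, which forces $y(s)=(V_0-f_{\max}s,\ I_0)$. Then $\omega\circ y$ is strictly monotone and $D>0$, so Eq. (5) has a single root $t_1$. That root lies strictly between $0$ and $B$, because $V_f<V_d<V_0$.

## 5. Conclusion

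In Edelbaum's averaged model with $J_2$ precession, all the idle time of a transfer can be spent on one of the orbits that it already visits, without changing the final state or the fuel used. The three-sequence theorem of [4] follows without the maximum principle and without its regularity assumption. A singular solution can be optimal, as the example shows, but its cost is always matched by a thrust–coast–thrust transfer.

The argument relies on $(V,I)$ being constant during a coast and on the dynamics being independent of the date and the RAAN. It does not cover models with atmospheric drag or eclipses.

**References**

[1] Cerf, M., "Multiple Space Debris Collecting Mission – Optimal Mission Planning," *Journal of Optimization Theory and Applications*, 2015; arXiv:1404.1446.

[2] Edelbaum, T. N., "Propulsion Requirements for Controllable Satellites," *ARS Journal*, Vol. 31, 1961, pp. 1079–1089.

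[3] Kechichian, J. A., "Reformulation of Edelbaum's Low-Thrust Transfer Problem Using Optimal Control Theory," *Journal of Guidance, Control, and Dynamics*, Vol. 20, No. 5, 1997.

[4] Cerf, M., "Low-Thrust Transfer Between Circular Orbits Using Natural Precession," arXiv:1503.00644, 2015.

[5] Wen, C., Zhang, C., Cheng, Y., Qiao, D., "Low-Thrust Transfer Between Circular Orbits Using Natural Precession and Yaw Switch Steering," *Journal of Guidance, Control, and Dynamics*, Vol. 44, No. 7, 2021, pp. 1371–1378.

[6] Di Carlo, M., Vasile, M., "Analytical Solutions for Low-Thrust Orbit Transfers," *Celestial Mechanics and Dynamical Astronomy*, Vol. 133, 2021, Article 33.

[7] Casalino, L., Forestieri, A., "Approximate Optimal LEO Transfers with J2 Perturbation and Dragsail," *Acta Astronautica*, Vol. 192, 2022, pp. 379–389.

[8] Marec, J.-P., *Optimal Space Trajectories*, Elsevier, 1979.

[9] Rudin, W., *Real and Complex Analysis*, 3rd Edition, McGraw-Hill, 1987.

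**Acronyms**

| | |
|---|---|
| OCP | Optimal Control Problem |
| PMP | Pontryagin Maximum Principle |
| RAAN | Right Ascension of the Ascending Node |
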